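# CERTIFIED SHAPLEY INTERACTIONS ARE FIXED-PARAMETER TRACTABLE IN THE NUMBER OF NEURONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Verification-based methods enclose the Shapley values of a neural network in intervals that are correct with certainty, but their cost can grow exponentially in the number $d$ of features. Since the exact values are #P-hard already for two ReLU neurons, it has been argued that small models are no easier to explain. We prove that, for certified bounds, they are. For every ReLU network $f$ with $k$ unstable neurons, of any depth and with any weights, a deterministic algorithm encloses all Shapley values to within an $\varepsilon$ fraction of the output range in time $2^{O(k)}\,\mathrm{poly}(|f|,1/\varepsilon)$. It also bounds interaction indices and finds near-optimal sparse Fourier explanations. Behind it is a general counting theorem, which lowers the deterministic cost of additively approximating the mean of a function of $k$ halfspaces from $(dk/\varepsilon)^{O(k)}$ to $2^{O(k)}\,\mathrm{poly}(d/\varepsilon)$. In contrast, splitting on features needs $2^{\Omega(d)}$ pieces for a single neuron at constant accuracy. Improving our $2^{O(k)}$ to $2^{o(k)}$ would prove superlinear circuit lower bounds for $\mathsf{E}^{\mathsf{NP}}$.

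## 1 INTRODUCTION

Shapley values (Lundberg & Lee, 2017), Shapley interactions (Grabisch & Roubens, 1999), and sparse Fourier explanations (Kang et al., 2025) aggregate a network's output over all $2^d$ subsets of its features. Sampling estimates them with some probability of failure. A *certified* explanation is instead an interval that always contains the true value.

Boetius et al. (2026) compute such intervals for Shapley values by branch and bound. VeriDAP (Anonymous, 2026) extends this to interactions: it partitions the coalitions into subcubes and encloses the network between two affine functions on each. That work also proves #P-hardness for two ReLU neurons, and concludes that few features make the problem tractable while few neurons do not. It contrasts this with robustness verification, which takes time $2^k\,\mathrm{poly}(|f|)$ for $k$ neurons (its Remark C.25).

Two questions remain. *(i)* The hardness proof needs accuracy of order $1/d!$. Does model size matter at the accuracies at which explanations are used? *(ii)* Strong verifiers split on neurons (Wang et al., 2021), which produces pieces whose Shapley weight is itself #P-hard to compute. Can such pieces certify an explanation?

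**Our contributions.** We answer both questions positively.

**An algorithm for pieces with arbitrary faces.** We integrate over any depth-$k$ tree of hyperplane splits in deterministic time $2^{O(k)}\,\mathrm{poly}(d/\varepsilon)$ (Theorem 3.3). To our knowledge, no bound of the form $F(k)\,\mathrm{poly}(d/\varepsilon)$ was known for any function $F$, even for an intersection of $k$ halfspaces (Table 1). The search tree of a neuron-splitting verifier can thus be turned into nearly the best interaction bounds that its enclosures imply (Theorem 3.4).

**Tractability in the model size.** Like verification, certified explanation is single-exponential in the number of unstable neurons and polynomial in everything else (Theorems 4.1 and 4.2). It is fully polynomial for $k=O(\log d)$ and subexponential for $k=o(d)$. Section 5 extends this to several architectures with unboundedly many non-linear units.

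**Limits.** No decomposition into subcubes matches this guarantee, even for one neuron (Theorem 4.3). A subexponential dependence on $k$ would settle a long-standing problem in circuit complexity (Theorem 4.4).

Table 1: **Deterministic Counting over $\{0,1\}^d$ with Additive Error $\varepsilon$.**

| Method | Functions | Time |
|---|---|---|
| Branching programs (Gopalan et al., 2010a) | Any function of $k$ halfspaces | $(dk/\varepsilon)^{O(k)}$ |
| Chattopadhyay et al. (2019) | Any function of $k$ halfspaces | $2^{\mathrm{poly}(k,1/\varepsilon)}\,\mathrm{poly}(d)$ |
| O'Donnell et al. (2019) | Intersections of $k$ halfspaces | $d^{\mathrm{poly}(\log k,1/\varepsilon)}$ |
| **Theorem 3.3** | Depth-$k$ trees of halfspaces | $2^{O(k)}\,\mathrm{poly}(d/\varepsilon)$ |

## 2 PRELIMINARIES

**Notation.** Let $\mathbb B^d:=\{0,1\}^d$. We identify a coalition $t\in\mathbb B^d$ with a set of features and write $|t|$ for its size. All numerical inputs are rationals in binary, and $|f|$ is the encoding length of a network. The symbol $\mathrm{poly}$ denotes a polynomial, with an absolute exponent, in the input length and $1/\varepsilon$. For a tree, only its longest node description counts towards the input length. Running times count bit operations, and $\varepsilon\in(0,1)$ throughout.

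### 2.1 COOPERATIVE GAMES AND INTERACTION INDICES

For a network $f$, an input $x$, and a baseline $y$, the *value function* is $v(t):=f(t\odot x+(\mathbf 1-t)\odot y)$. We rescale $v$ by a certified output range, so that $0\le v\le1$. All errors are measured in units of this range. Bound propagation supplies such a range. For $k$ unstable ReLUs, the exact range over $[0,1]^d$ can be found with $2^{k+1}$ linear programs.

An *interaction index* (II) with kernel $\lambda_s$ assigns to a coalition $s$ the value

$$\mathcal I(s):=\sum_{t\in\mathbb B^d}c_s(t)\,v(t),\qquad c_s(t):=(-1)^{|s\setminus t|}\lambda_s(|t\setminus s|).\tag{1}$$

The kernel is given as a list of values. The scale of the index is $\|c_s\|_1:=\sum_t|c_s(t)|$.

The Shapley II has $\lambda_s(j)=j!\,(d-|s|-j)!/(d-|s|+1)!$ and $\|c_s\|_1=2^{|s|}$. For $s=\{i\}$ it is the Shapley value $\varphi_i$. With $\chi_s(t):=(-1)^{|s\cap t|}$, the Fourier coefficient $\widehat v(s):=2^{-d}\sum_t\chi_s(t)v(t)$ is an II with $\|c_s\|_1=1$ at every order. We write $\|g\|_2^2:=2^{-d}\sum_t g(t)^2$.

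### 2.2 HYPERPLANE TREES AND SOURCES

A *hyperplane tree* $T$ on $\mathbb R^n$ is a binary tree in which each internal node $u$ tests whether $a_u^{\mathsf T}z\ge b_u$. The point $z$ moves to the child $u1$ if the test holds and to $u0$ otherwise. We write $T(z)$ for the leaf it reaches. For distributions $P,Q$ on $\mathbb R^n$, with $Z\sim P$ and $Z'\sim Q$, let

$$\Delta_T(P,Q):=\sup_{\xi\in\mathbb R^n}\ d_{\mathrm{TV}}\big(T(Z+\xi),\,T(Z'+\xi)\big),\tag{2}$$

where $d_{\mathrm{TV}}$ is the total variation distance between the laws of the two leaves. The shift $\xi$ stands for the contribution of the features that have not been processed yet.

A *source* is a directed multigraph whose nodes, called *states*, lie in layers $0,\dots,m$. Layer $0$ holds a single state, from which all others are reachable. Each edge $e$ leads to the next layer and carries a probability $p_e>0$ and a vector $z_e\in\mathbb Q^n$. The probabilities leaving each non-final state sum to one, and so define a random path. Let $\pi_w$ be the probability that this path visits $w$. Let $P_w$ be the law of the sum of the edge vectors up to $w$, conditional on that visit.

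## 3 DECOMPOSING GAMES INTO OBLIQUE PIECES

We generalise the decompositions into additive pieces (DAPs) of Anonymous (2026), which use subcubes, by allowing splits along any hyperplane.

**Definition 3.1 (Oblique DAP).** An *oblique DAP of depth $k$* is a hyperplane tree $T$ on $\mathbb R^d$ of depth at most $k$, with affine functions $\underline v_\ell,\overline v_\ell$ at each leaf $\ell$, such that $\underline v_{T(t)}(t)\le v(t)\le\overline v_{T(t)}(t)$ for all $t\in\mathbb B^d$.

The *envelopes* of the DAP are $L(t):=\max\{0,\underline v_{T(t)}(t)\}$ and $U(t):=\min\{1,\overline v_{T(t)}(t)\}$. Among all games between $L$ and $U$, the smallest and largest values of the index are

$$\mathcal I_*(s):=\sum_{c_s(t)>0}c_s(t)L(t)+\sum_{c_s(t)<0}c_s(t)U(t),\qquad \mathcal I^*(s):=\sum_{c_s(t)>0}c_s(t)U(t)+\sum_{c_s(t)<0}c_s(t)L(t).\tag{3}$$

No method that uses only the envelopes can do better. We use the same definitions for partitions into subcubes.

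To approximate these sums, we add one feature at a time while maintaining a small weighted set of partial coalitions. Resolving each of $k$ tests to accuracy $\eta$ would take $\log(1/\eta)$ halvings per test, and hence $\eta^{-k}$ cells. Our key observation is that $O(k+\log(1/\eta))$ halvings suffice *in total*, simultaneously for all shifts.

**Lemma 3.2 (Compression).** *Let $T$ have depth at most $k$, let $\theta,\eta\in(0,1)$, and let $D\in\mathbb N$ satisfy $\theta^{-k}\big(\frac{1+\theta}2\big)^D\le\eta$. Set $N:=2\theta^{-k}(2+4\theta)^D$. Let $P$ be uniform on a list of $M$ rational points, with repetitions allowed, where $2^D$ divides $M$. In time polynomial in $N$, $M$, and the input length, one can find a distribution $P'$ on at most $N$ of these points with $\Delta_T(P,P')\le\eta$.*

*Proof Sketch.* Split a set at its median along the direction of the current test. For every shift, the test is constant on at least one half. A random point therefore advances in $T$ with probability $1/2$ per split. We preserve the mass of every set that can arise in $D$ splits. Full proofs of all results are in Appendix A.

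**Algorithm 1** Extend and Compress

> **Input:** a source with layers $0,\dots,m$, a tree $T$, an accuracy $\varepsilon$
>
> 1. Set $\eta\leftarrow\varepsilon/(2m)$, and let $\widetilde P_{\mathrm{start}}$ be the point mass at $0$.
> 2. For each layer $i=1,\dots,m$ and each state $w$ in it:
>    - *Extend:* $Q_w\leftarrow\sum_{e:w'\to w}\frac{\pi_{w'}p_e}{\pi_w}\,(\widetilde P_{w'}\text{ shifted by }z_e)$.
>    - *Round* the weights of $Q_w$ to multiples of $1/M$, with $M$ as in Appendix A.2.
>    - *Compress* the result to $\widetilde P_w$ by Lemma 3.2.

**Theorem 3.3 (Integration over Hyperplane Trees).** *Given a source and a hyperplane tree $T$ of depth at most $k$, Algorithm 1 runs in deterministic time $2^{O(k)}\,\mathrm{poly}$. For every state $w$, it returns a distribution $\widetilde P_w$, supported within the support of $P_w$, with*

$$\Delta_T(P_w,\widetilde P_w)\le\varepsilon.$$

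*For every fixed $\gamma>0$, the support size can be kept below $C_\gamma^{k+1}(m/\varepsilon)^{1+\gamma}$, where $C_\gamma$ depends only on $\gamma$.*

*Proof Sketch.* Shifts and mixtures do not increase $\Delta_T$, so the errors of the layers add up.

**Theorem 3.4 (II Bounds).** *Given an oblique DAP of depth $k$, an II, and a coalition $s$ of any size, one can compute in deterministic time $2^{O(k)}\,\mathrm{poly}$ numbers $\underline{\mathcal I}(s)$ and $\overline{\mathcal I}(s)$ with*

$$\mathcal I_*(s)-\varepsilon\|c_s\|_1\le\underline{\mathcal I}(s)\le\mathcal I(s)\le\overline{\mathcal I}(s)\le\mathcal I^*(s)+\varepsilon\|c_s\|_1.$$

*Proof Sketch.* The coefficient $c_s(t)$ depends only on one parity and one count, which a source can track.

A verifier may therefore split $k$ neurons along each branch and relax all the others. If its tree is balanced, the additional cost is polynomial in the number of pieces.

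## 4 COMPLEXITY ANALYSIS

A ReLU is *stable* if its pre-activation is certified, for instance by bound propagation, to keep one sign for all $t\in[0,1]^d$. All other ReLUs are *unstable*. The following is our main result.

**Theorem 4.1 (Tractability in the Model Size).** *Let $f$ be a feed-forward ReLU network with $k$ unstable neurons, of any depth and with arbitrary weights and skip connections. For every II and every coalition $s$, an interval of width at most $\varepsilon\|c_s\|_1$ containing $\mathcal I(s)$ can be computed in deterministic time $2^{O(k)}\,\mathrm{poly}$.*

*In particular, all Shapley values can be enclosed to width $\varepsilon$ in time $2^{O(k)}\,\mathrm{poly}$, and all Shapley interactions of order at most $r$ in time $d^r2^{O(k+r)}\,\mathrm{poly}$.*

*Proof Sketch.* Splitting on the unstable neurons in topological order gives an oblique DAP with $L=U=v$.

The same method searches the entire Fourier spectrum. A *$K$-term surrogate* is a constant plus a linear combination of at most $K$ non-constant characters $\chi_s$.

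**Theorem 4.2 (Near-Optimal Sparse Fourier Explanations).** *For $f$ as in Theorem 4.1 and $K\ge1$, the following can be computed deterministically.*

*(i) In time $2^{O(k)}\,\mathrm{poly}$, a list of at most $2/\varepsilon^2$ coalitions that contains every $s$ with $|\widehat v(s)|\ge\varepsilon$.*

*(ii) In time $2^{O(k)}K^{O(1)}\,\mathrm{poly}$, a $K$-term surrogate $h$ whose residual $\|h-v\|_2^2$ is within $\varepsilon$ of the smallest possible.*

Oblique pieces are essential for these results. The next bound holds for every splitting heuristic and every way of computing affine enclosures. Since the intervals of VeriDAP use only the enclosures, it applies to them.

**Theorem 4.3 (Subcubes Fail on One Neuron).** *Let $d\ge250$ and $v(t)=\mathrm{ReLU}(2|t|/d-1)$. Partition $\mathbb B^d$ into at most $\frac12(4/3)^{d/4}$ subcubes, each with affine bounds on $v$. Then the best bounds (3) on every Shapley value are at least $1/100$ apart.*

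Each Shapley value of this game equals $1/d$, and a single oblique split makes the envelopes exact.

Finally, we consider whether Theorem 4.1 can be improved. The dependence on $1/\varepsilon$ cannot be made polylogarithmic unless $\mathsf{FP}=\#\mathsf P$, by Proposition C.15 of Anonymous (2026). The dependence on $k$ meets a different obstacle.

**Theorem 4.4 (A Barrier to Subexponential Time).** *Suppose that Shapley values of networks with $k$ ReLUs and values in $[0,1]$ can be enclosed to width $\varepsilon$ in deterministic time $2^{o(k)}\,\mathrm{poly}$. Then some language in $\mathsf E^{\mathsf{NP}}$ has no Boolean circuits of size $O(n)$.*

To our knowledge, this lower bound is open. For comparison, Li & Yang (2022) prove a bound of $3.1n-o(n)$ for an explicit function.

## 5 BEYOND SMALL RELU NETWORKS

Since IIs are linear in $v$, a sum of many subnetworks with $k$ unstable neurons each can be explained term by term. The unit of error is then the sum of their ranges. This covers a last hidden layer of any width, as well as averaging over a background dataset. Other choices of the source give further classes.

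**Corollary 5.1.** *Let $g$ be a network with $k$ ReLUs, with output in $[0,1]$ on the inputs that occur below. In each of the following cases, every $\mathcal I(s)$ can be enclosed deterministically to width $\varepsilon\|c_s\|_1$.*

*(i) **Convolutional front ends,** in time $2^{O(k+r)}\,\mathrm{poly}$. Here $v(t)=g\big(\sum_{j=1}^d\psi_j(t)\big)$, where each $\psi_j$ is a rational vector, computable in polynomial time, that depends only on the $t_i$ with $j-r<i\le j$.*

*(ii) **An attention head with a fixed query,** in time $2^{O(k)}\,\mathrm{poly}$. Here $v(t)=g\big(\sum_j\alpha_j(t_j)u_j(t_j)/\sum_j\alpha_j(t_j)\big)$, for given rational value vectors $u_j(0),u_j(1)$ and positive rational weights $\alpha_j(0),\alpha_j(1)$.*

*(iii) **Independent backgrounds,** in time $2^{O(k)}\,\mathrm{poly}$. Here $v(t)=\mathbb E_y\,g(t\odot x+(\mathbf 1-t)\odot y)$, where the $y_j$ are independent with explicitly given finite distributions.*

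*(iv) **Smooth networks,** in time $2^{O(k)}V^{O(1)}\,\mathrm{poly}$. Here $v(t)=G(\sigma_1(a_1^{\mathsf T}t),\dots,\sigma_k(a_k^{\mathsf T}t))$, where the $\sigma_j:\mathbb R\to[0,1]$ are non-decreasing and $G\in C^k([0,1]^k)$. We are given $V\ge1$ with $\sum_{\emptyset\ne A\subseteq\{1,\dots,k\}}\sup|\partial_AG|\le V$, where $\partial_A$ differentiates once in each coordinate of $A$. We assume that $G(\sigma_1(z_1),\dots,\sigma_k(z_k))$ can be evaluated to error $\delta$ in time polynomial in the input length and $1/\delta$.*

Case (i) places no limit on the number of convolutional layers or channels beyond polynomial size. Case (iv) includes the logistic gates that Anonymous (2026) uses to prove hardness for attention.

## 6 RELATED WORK

**Computing Shapley Values.** Exact computation is #P-hard for weighted voting games (Deng & Papadimitriou, 1994) and for many model classes (Van den Broeck et al., 2022). Marzouk et al. (2025) give exact algorithms for binarised networks of fixed width. Sampling gives additive approximations with high probability (Bachrach et al., 2010). We follow Boetius et al. (2026) and Anonymous (2026) in requiring certainty, and we take the kernel form (1) and the notion of a DAP from the latter.

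**Deterministic Counting.** A single knapsack constraint admits a fully polynomial relative approximation (Gopalan et al., 2010a; Štefankovič et al., 2012; Jin et al., 2026). For $k$ non-negative constraints, Gopalan et al. (2010a) achieve relative error in time $(d/\varepsilon)^{O(k^2)}$.

Pseudorandom generators offer another route. That of Gopalan et al. (2010b) has seed length $O((k\log(k/\varepsilon)+\log d)\log(k/\varepsilon))$. Combining Impagliazzo et al. (1994) with communication protocols for thresholds (Nisan, 1993) leaves an extra factor $\log d$ in the exponent. Gopalan et al. (2015) come within a factor $(\log\log(d/\varepsilon))^2$ of the optimal seed length for one halfspace. By Fourier inversion, their generator also applies to several halfspaces with small weights, but this factor remains in the exponent. Unlike these generators, our algorithm reads the weights.

**Techniques.** Median splitting goes back to Bentley (1980), and Impagliazzo et al. (2014) use it to solve integer programs in exponential time. Alternating growth and reduction is standard for deterministic $\varepsilon$-approximations (Chazelle & Matoušek, 1996), where the exponent of $1/\varepsilon$ grows with the dimension. Shrinking a distribution step by step while preserving linear constraints appears in Koller & Megiddo (1994) and Litterer & Lyons (2012). Our contribution is to show that $2^{O(k)}\eta^{-1-\gamma}$ such constraints control all shifts of a hyperplane tree. Theorem 4.2 uses the search of Kushilevitz & Mansour (1993), Theorem 4.4 follows Williams (2013), and Corollary 5.1(iv) uses the Koksma–Hlawka argument (Hlawka, 1961).

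## 7 LIMITATIONS AND FUTURE WORK

**Practicality.** We have not implemented the algorithm, and its constants are large. For a general network, the worst-case bound beats enumeration only when $k$ is below a small constant multiple of $d$. Theorem 4.1 suggests the number of unstable neurons as a training objective.

**Additive Error.** Our guarantee is relative to the output range. Some such restriction is needed, since deciding whether a player in a weighted voting game has a non-zero Shapley value is NP-hard.

**Architectures.** We do not cover stacked attention layers. For very unbalanced trees, our bound is exponential in the depth even if there are few leaves.

## 8 CONCLUSION

The hardness of explaining small ReLU networks comes from exponential precision. At inverse-polynomial precision, certified explanation takes time single-exponential in the number of unstable neurons and polynomial in the number of features. Splitting on neurons attains this bound, while splitting on features cannot.

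## APPENDIX A: PROOFS

### A.1 COMPRESSION

*Proof of Lemma 3.2.* Let the list be $z_1,\dots,z_M$.

**The cells.** We build a family of *cells* that does not depend on the shift. A cell is a pair $(u,B)$ of a node of $T$ and a set of indices. The only cell of level $0$ is $(\mathrm{root},\{1,\dots,M\})$.

Let $(u,B)$ have level $j<D$, with $u$ internal. Sort $B$ by $a_u^{\mathsf T}z_i$, breaking ties by index, and cut it into a lower half $B^-$ and an upper half $B^+$. The halves have equal size because $|B|=M/2^j$ is even. The cell has six successors of level $j+1$, namely

$$(u',H)\quad\text{with}\quad u'\in\{u,u0,u1\},\quad H\in\{B^-,B^+\}.$$

We call a step with $u'\ne u$ an *advance*. Every cell arises from a sequence of steps with at most $k$ advances. Give a sequence with $a$ advances the weight $\theta^{a-k}$, which is at least one when $a\le k$. Each step has two options without an advance and four with one, so all sequences of length $j$ together have weight $\theta^{-k}(2+4\theta)^j$. Summing over $j\le D$ shows that there are at most $N$ cells.

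**The new distribution.** Consider the linear system in $\omega\in\mathbb R^M$

$$\omega\ge0,\qquad\sum_{i\in B}\omega_i=\frac{|B|}M\quad\text{for every cell }(u,B).\tag{4}$$

The uniform vector is feasible, and the root cell forces $\sum_i\omega_i=1$. A vertex of this polytope has at most $N$ non-zero coordinates and can be found in polynomial time by linear programming. Let $P'$ give weight $\omega_i$ to $z_i$ for such a vertex.

**A partition for each shift.** Fix $\xi\in\mathbb R^n$. We maintain a collection of cells whose sets partition $\{1,\dots,M\}$, with the invariant that $z_i+\xi$ passes through $u$ for every cell $(u,B)$ in the collection and every $i\in B$. Start with the root cell. While the collection contains a cell $(u,B)$ of level below $D$ with $u$ internal, replace it as follows.

- If some $i\in B^-$ satisfies $a_u^{\mathsf T}(z_i+\xi)\ge b_u$, then so does every $i\in B^+$. Replace the cell by $(u1,B^+)$ and $(u,B^-)$.
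- Otherwise, replace it by $(u0,B^-)$ and $(u,B^+)$.

Both cases preserve the invariant, and in both exactly one half advances. When the process stops, call a cell *finished* if its node is a leaf.

Follow a uniformly random index through this process. Given its current cell, it lies in the advancing half with probability exactly $1/2$. Its advances are therefore independent fair coin flips until it reaches a leaf, and we pad the sequence to $D$ flips. If the index ends in an unfinished cell, it has made fewer than $k$ advances in $D$ steps. With $X\sim\mathrm{Bin}(D,1/2)$, the unfinished cells thus have total mass at most

$$\Pr[X<k]\le\mathbb E\,\theta^{X-k}=\theta^{-k}\Big(\frac{1+\theta}2\Big)^D\le\eta.$$

By (4), every cell of the partition has the same mass under $\omega$ as under the uniform weights. All shifted points of a finished cell reach the same leaf. The two leaf distributions hence share a common part of mass at least $1-\eta$, so their total variation distance is at most $\eta$. Since $\xi$ was arbitrary, $\Delta_T(P,P')\le\eta$. □

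### A.2 INTEGRATION

*Proof of Theorem 3.3.* **Parameters.** Fix $\gamma>0$ and a rational $\theta\in(0,1)$ with $2+4\theta\le(2/(1+\theta))^{1+\gamma}$. Every sufficiently small $\theta$ works. Let $\eta=\varepsilon/(2m)$, and let $D$ be the least integer allowed in Lemma 3.2. By minimality, $(2/(1+\theta))^D\le2\theta^{-k}/\eta$. Hence

$$2^D\le N\le2\theta^{-k}\big(2\theta^{-k}/\eta\big)^{1+\gamma}\le C_\gamma^{k+1}(m/\varepsilon)^{1+\gamma}.$$

Let $E$ be the number of edges of the source, and let $M$ be the least power of two with $M\ge EN/\eta$. Then $2^D$ divides $M$.

**Rounding.** The mixture $Q_w$ has at most $EN$ atoms. Round each weight up or down to a multiple of $1/M$, keeping the sum equal to one. This changes $Q_w$ by at most $EN/M\le\eta$ in total variation. The result is uniform on a list of $M$ points, so Lemma 3.2 applies.

**Error.** By (2), $\Delta_T$ satisfies the triangle inequality, is jointly convex, and is at most the total variation distance. It is unchanged when both arguments are shifted by the same vector. By the Markov property of the path,

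$$P_w=\sum_{e:w'\to w}\frac{\pi_{w'}p_e}{\pi_w}\,(P_{w'}\text{ shifted by }z_e).$$

It follows that $\Delta_T(P_w,Q_w)\le\max_{w'}\Delta_T(P_{w'},\widetilde P_{w'})$, where $w'$ ranges over the previous layer. Rounding and compression each add at most $\eta$. By induction, the error in layer $i$ is at most $2i\eta\le\varepsilon$. Neither step creates new points, which gives the claim on supports.

**Time.** Every stored point is a sum of at most $m$ edge vectors, and the $\pi_w$ have polynomial bit length. The weights of $\widetilde P_w$ form a vertex of (4). That system has a 0/1 matrix and right-hand sides with denominator $M$, so these weights have bit length polynomial in $N$ and $M$, regardless of earlier layers. Each state therefore costs time polynomial in $N$, $M$, and the input length. This is $2^{O(k)}\,\mathrm{poly}$. □

We next pass from constant to non-constant leaves. Write $\mathrm{clip}(a):=\min\{1,\max\{0,a\}\}$.

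**Lemma A.1 (Enclosing Means).** *Suppose that on each leaf $\ell$ of a hyperplane tree of depth at most $k$, a function $F$ equals $\mathrm{clip}(A_\ell/B_\ell)$. Here $A_\ell$ and $B_\ell$ are given affine functions, and $B_\ell>0$ on the support of $P_w$. Then an interval of length at most $\varepsilon$ containing $\mathbb E_{P_w}F$ can be computed in deterministic time $2^{O(k)}\,\mathrm{poly}$.*

*Proof.* Let $q:=\lceil\log_2(4/\varepsilon)\rceil$. For $\tau\in(0,1)$, the condition $F\ge\tau$ at leaf $\ell$ is the hyperplane test $A_\ell-\tau B_\ell\ge0$. Below each leaf, attach a binary search over the thresholds $j2^{-q}$ with $0<j<2^q$. This gives a tree of depth at most $k+q$ and a function $F_q$, constant on its leaves and with values in $[0,1]$, such that $F_q\le F\le F_q+2^{-q}$ on the support.

Apply Theorem 3.3 with accuracy $\varepsilon/4$, and let $\mu:=\mathbb E_{\widetilde P_w}F_q$. Then $\mathbb E_{P_w}F\in[\mu-\varepsilon/4,\ \mu+\varepsilon/2]$. The additional factor $2^{O(q)}$ in the running time is polynomial in $1/\varepsilon$. □

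### A.3 INTERACTION INDEX BOUNDS

*Proof of Theorem 3.4.* Use a source that draws a fair bit $t_i$ in step $i$ and emits $t_i$ times the $i$-th unit vector. Its state records the parity of $|s\setminus t|$ and the value of $|t\setminus s|$ over the features drawn so far. There are at most $2(d+1)$ states per layer, and the emitted sum is $t$.

Each final state $w$ determines the value $c_w$ of $c_s(t)$. Set $\kappa_w:=2^d\pi_wc_w$. For every function $F$ on $\mathbb B^d$,

$$\sum_{t\text{ ending in }w}c_s(t)F(t)=\kappa_w\,\mathbb E_{P_w}F,\qquad\text{and}\qquad\sum_w|\kappa_w|=\|c_s\|_1.\tag{5}$$

Consequently,

$$\mathcal I_*(s)=\sum_{\kappa_w>0}\kappa_w\,\mathbb E_{P_w}L+\sum_{\kappa_w<0}\kappa_w\,\mathbb E_{P_w}U.$$

Since $0\le v\le1$, we have $L=\mathrm{clip}(\underline v_\ell)$ and $U=\mathrm{clip}(\overline v_\ell)$ on the coalitions of leaf $\ell$. Lemma A.1 encloses each of these means in an interval of length $\varepsilon$. Insert the lower endpoint where $\kappa_w>0$ and the upper endpoint where $\kappa_w<0$. By (5), the result lies in $[\mathcal I_*(s)-\varepsilon\|c_s\|_1,\ \mathcal I_*(s)]$. The upper bound is symmetric, and $\mathcal I_*(s)\le\mathcal I(s)\le\mathcal I^*(s)$. □

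*Proof of Theorem 4.1.* Replace each stable ReLU by the identity or by zero, and order the unstable ones topologically. Once the phases of the first $j-1$ are fixed, the pre-activation of the $j$-th is an affine function of $t$. Let the corresponding node of depth $j-1$ test its sign. Once all phases are fixed, the output is affine, and we use it as both bounds at that leaf.

All coefficients are sums of products of parameters along paths of the network, so they have polynomial bit length and are computed by one forward pass per node. This oblique DAP has $L=U=v$, and hence $\mathcal I_*=\mathcal I^*=\mathcal I$. Apply Theorem 3.4 with accuracy $\varepsilon/2$. For Shapley interactions of order at most $r$, replace $\varepsilon$ by $2^{-r}\varepsilon$ and treat each of the $O(d^r)$ coalitions in turn. □

*Proof of Corollary 5.1.* In every case, we keep the parity and the count in the state, and change what the source emits. We then find $F$ with $\mathbb E[F(Z)\mid t]=v(t)$, where $Z$ is the emitted sum. The final state is a function of $t$, so $\mathcal I(s)=\sum_w\kappa_w\mathbb E_{P_w}F$ as in (5). It suffices to enclose each mean to length $\varepsilon$. We obtain a depth-$k$ tree for $g$ as in the previous proof.

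*(i)* Also store the last $r-1$ bits in the state, and emit $\psi_j(t)$ in step $j$. The source has size $2^r\,\mathrm{poly}$. Apply Lemma A.1 with $F=g$.

*(ii)* Emit $(\alpha_j(t_j)u_j(t_j),\ \alpha_j(t_j))$, and call the sum $(Y,S)$. Since $S>0$, a test $a^{\mathsf T}(Y/S)\ge b$ in the tree of $g$ is the hyperplane test $a^{\mathsf T}Y-bS\ge0$. On each leaf, $F=g(Y/S)$ is a linear function of $(Y,S)$ divided by $S$. Apply Lemma A.1.

*(iii)* In coordinate $j$, emit $x_j$ if $t_j=1$. If $t_j=0$, emit a draw of $y_j$, using parallel edges. Apply Lemma A.1 with $F=g$.

*(iv)* Emit vectors so that $Z=(a_1^{\mathsf T}t,\dots,a_k^{\mathsf T}t)$, and let $F(z):=G(\sigma_1(z_1),\dots,\sigma_k(z_k))$. Let $T$ test $z_1\ge0,\dots,z_k\ge0$ in turn, and apply Theorem 3.3 with accuracy $\delta:=\varepsilon/(4V)$.

Fix a set $A$ and thresholds $\tau_j$. By monotonicity, on the finite support of $P_w$ the event $\{\sigma_j(Z_j)>\tau_j\ \forall j\in A\}$ equals $\{Z_j+\xi_j\ge0\ \forall j\in A\}$ for some shift $\xi$. Its probabilities under $P_w$ and $\widetilde P_w$ therefore differ by at most $\delta$. The fundamental theorem of calculus, applied in each coordinate, gives

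$$G(u)=G(0)+\sum_{A\ne\emptyset}\int_{[0,1]^A}\mathbb 1[u_j>\tau_j\ \forall j\in A]\;\partial_AG(\tau_A,0)\,\mathrm d\tau_A.$$

The two means of $F$ thus differ by at most $V\delta=\varepsilon/4$. Evaluating $F$ to error $\varepsilon/4$ on the support of $\widetilde P_w$ gives an interval of length $\varepsilon$. □

### A.4 SPARSE FOURIER EXPLANATIONS

*Proof of Theorem 4.2.* *(i)* For a prefix $\alpha\in\mathbb B^j$, Parseval's identity in the last $d-j$ coordinates gives

$$W_\alpha:=\sum_{\beta\in\mathbb B^{d-j}}\widehat v(\alpha,\beta)^2=\mathbb E\big[v(t,u)\,v(t',u)\,\chi_\alpha(t)\chi_\alpha(t')\big],$$

where $t,t'\in\mathbb B^j$ and $u\in\mathbb B^{d-j}$ are independent and uniform.

Use a source that emits $(t,t',u)$ and stores the sign $\chi_\alpha(t)\chi_\alpha(t')$ in its state. Let $v_q$ be the quantisation of $v$ from Lemma A.1, now with $q:=\lceil\log_2(16/\varepsilon^2)\rceil$. Running its tree on $(t,u)$ and then on $(t',u)$ gives a tree of depth at most $2(k+q)$. The product $v_q(t,u)v_q(t',u)$ is constant on its leaves and lies within $\varepsilon^2/8$ of the true product. Theorem 3.3 with accuracy $\varepsilon^2/8$ therefore estimates $W_\alpha$ to within $\varepsilon^2/4$, in time $2^{O(k)}\,\mathrm{poly}$.

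Starting from the empty prefix, extend each retained prefix by both bits, and retain an extension if its estimate is at least $3\varepsilon^2/4$. If $|\widehat v(s)|\ge\varepsilon$, then every prefix of $s$ is retained. Every retained non-empty prefix has $W_\alpha\ge\varepsilon^2/2$, while $\sum_{\alpha\in\mathbb B^j}W_\alpha=\|v\|_2^2\le1$. Hence at most $2/\varepsilon^2$ prefixes of each length are retained, and at most $4d/\varepsilon^2$ estimates are needed.

*(ii)* Let $\delta:=\varepsilon/(7K)$, and run (i) with threshold $\delta$. By Theorem 4.1, compute estimates $\widetilde v(s)\in[-1,1]$ with error at most $\delta$ for $s=\emptyset$ and for every listed $s$. Let $\mathcal S$ consist of the $K$ non-empty listed coalitions with the largest $|\widetilde v(s)|$, or of all of them if there are fewer. Set $h:=\widetilde v(\emptyset)+\sum_{s\in\mathcal S}\widetilde v(s)\chi_s$.

Let $\mathcal S^*$ index the non-constant terms of an optimal surrogate. Unlisted coefficients are smaller than $\delta$ in magnitude, and listed ones satisfy $|\widetilde v(s)^2-\widehat v(s)^2|\le2\delta$. Therefore

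$$\sum_{s\in\mathcal S}\widehat v(s)^2\ge\sum_{s\in\mathcal S^*}\widehat v(s)^2-K\delta^2-4K\delta.$$

By Parseval's identity, the residual of $h$ exceeds the optimum by at most $K\delta^2+4K\delta+(K+1)\delta^2\le7K\delta=\varepsilon$. □

### A.5 THE LOWER BOUND FOR SUBCUBES

*Proof of Theorem 4.3.* Let $\mathbb E_p$ denote expectation when each feature is present independently with probability $p$. The Shapley kernel is $\lambda(j)=\int_0^1p^j(1-p)^{d-1-j}\,\mathrm dp$. For $j=|t\setminus\{i\}|$, the integrand is at least the probability of $t$. Since $U\ge L$,

$$\mathcal I^*(\{i\})-\mathcal I_*(\{i\})=\sum_t\lambda(|t\setminus\{i\}|)\,\big(U(t)-L(t)\big)\ge\int_{1/4}^{2/5}\mathbb E_p[U-L]\,\mathrm dp.$$

Fix $p\in[1/4,2/5]$. A subcube that fixes more than $d/4$ features has probability at most $(3/4)^{d/4}$. By the bound on the number of pieces, the pieces that fix at most $d/4$ features have total probability at least $1/2$.

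Take such a piece, with affine upper bound $\overline v$. It contains a coalition of size at least $3d/4$, so the maximum $\mu$ of $\overline v$ on the piece is at least $1/2$. Let $t^\circ$ minimise $\overline v$ on the piece. There are $\beta_j\ge0$ such that, on the piece,

$$\overline v(t)=\overline v(t^\circ)+\sum_{j\text{ free}}\beta_j\,\mathbb 1[t_j\ne t_j^\circ],\qquad\mu=\overline v(t^\circ)+\sum_{j\text{ free}}\beta_j.$$

Each indicator has conditional probability at least $p$, and $\overline v(t^\circ)\ge v(t^\circ)\ge0$. The conditional mean of $\overline v$ is therefore at least $p\mu$. Moreover, $U=\min\{1,\overline v\}\ge\overline v/(2\mu)$, so the conditional mean of $U$ is at least $p/2$. Altogether, $\mathbb E_pU\ge p/4$.

By Hoeffding's inequality, $\mathbb E_pL\le\mathbb E_pv\le\Pr[|t|>d/2]\le e^{-d/50}\le e^{-5}$. The gap is thus at least

$$\int_{1/4}^{2/5}\Big(\frac p4-e^{-5}\Big)\mathrm dp=\frac{39}{3200}-\frac3{20}e^{-5}>\frac1{100}.\qquad\square$$

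### A.6 THE BARRIER

We use the following special case of a theorem of Ben-Sasson & Viola (2014).

**Lemma A.2 (PCPs with Projection Queries).** *For every language $\Lambda\in\mathsf{NTIME}(2^n)$, a polynomial-time algorithm maps each sufficiently long $x\in\mathbb B^n$ to a number $r\le n+O(\log n)$, maps $q_1,\dots,q_b:\mathbb B^r\to\mathbb B^r$, and a 3-CNF $\Phi$ on $b$ variables. Each output bit of each $q_j$ is a constant, an input bit, or its negation. If $x\in\Lambda$, then some proof $\Pi:\mathbb B^r\to\mathbb B$ satisfies $\Phi(\Pi(q_1(t)),\dots,\Pi(q_b(t)))$ for all $t\in\mathbb B^r$. If $x\notin\Lambda$, then every proof satisfies it for at most half of all $t$.*

*Proof of Theorem 4.4.* **From circuits to games.** Let $F:\mathbb B^r\to\mathbb B$ be a circuit of NAND gates. Implement each gate as $1-\mathrm{ReLU}(a+a'-1)$, add a player $0$, and set $v(t_0,t):=\mathrm{ReLU}(t_0+F(t)-1)$. This network has one more ReLU than $F$ has gates, and its values lie in $[0,1]$. On coalitions, $v=t_0F(t)$, so

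$$\varphi_0=\sum_{t\in\mathbb B^r}\frac{F(t)}{(r+1)\binom r{|t|}}\ge\frac{\Pr_t[F(t)=1]}{r+1},\tag{6}$$

and $\varphi_0=0$ if $F$ is identically zero.

**The contradiction.** Suppose that the assumed algorithm exists and that every language in $\mathsf E^{\mathsf{NP}}$ has circuits of linear size. Let $\Lambda\in\mathsf{NTIME}(2^n)$. Given $x$ and a position, the corresponding bit of the lexicographically first proof that is accepted for all $t$ can be computed in $\mathsf E^{\mathsf{NP}}$. Every $x\in\Lambda$ therefore has such a proof with a circuit of size $O(n)$.

A nondeterministic machine guesses a circuit of this size. For each of the $J=\mathrm{poly}(n)$ clauses of $\Phi$, it builds a circuit $F$ that tests whether the clause is violated at $t$. This takes three copies of the guessed circuit, and hence $O(n)$ NAND gates. It encloses the associated $\varphi_0$ to width $1/(4J(r+1))$, which takes time $2^{o(n)}$. It accepts if all $J$ intervals contain zero.

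If $x\in\Lambda$, the correct guess makes every $\varphi_0$ zero, so the machine accepts. If $x\notin\Lambda$, then for every guess some clause is violated with probability at least $1/(2J)$. By (6), its value $\varphi_0$ is at least $1/(2J(r+1))$, so its interval excludes zero. Thus $\mathsf{NTIME}(2^n)\subseteq\mathsf{NTIME}(2^{n/2})$, which contradicts the nondeterministic time hierarchy theorem. □
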